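# Limits of Over-Relaxation in the Fixed-Point Proximity Algorithm for $\ell_0$ Regularization with Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the relaxation parameter $\alpha$ of the inexact fixed-point proximity algorithm for $\ell_0$ regularization can be raised above $1$. We consider a tight frame of redundancy $r$, a convex fidelity term whose scaled gradient is $\kappa$-Lipschitz, and summable numerical errors. The *margin* of the frame is the largest $\mu\le 1$ such that the support of the iterates always stabilizes for $1<\alpha<1+\mu$. Stabilization implies convergence to a local minimizer whenever the problem restricted to the final support has a minimizer. For integers $r\ge2$ and for $\kappa\ge2$, no tight frame has margin above $1/(r\kappa)$, and an explicit frame has margin at least $1/(r(\kappa+4))$. In the same range, a uniformly random tight frame in high dimension has, with probability at least $0.99$, a margin of order $1/(r^3\kappa)$, up to a factor $(1+\kappa^{-1}\ln r)^5$. We also characterize the frames of margin zero. They include the undecimated $7\times7$ discrete cosine framelet on even periodic grids. All upper bounds come from attracting cycles on strongly convex least-squares problems.

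## 1 Introduction

Many models in image restoration and learning penalize the number of nonzero coefficients of the unknown in a tight frame. A quadratic penalty separates this count from the frame. The resulting model can be solved by alternating a hard thresholding step with a proximity step for the fidelity term. This is the fixed-point proximity algorithm of Shen, Xu and Zeng [12, 16]. Its thresholding step contains a relaxation parameter $\alpha$, which acts as a step size.

Fang, Xu and Yan [8] proved that an inexact version of the algorithm converges to a local minimizer for $0<\alpha<1$. They also tested larger values, because increasing $\alpha$ accelerated their computations. With the identity as the frame, values up to about $2$ worked. With the redundant $7\times7$ discrete cosine framelet, one image already appeared to diverge at $\alpha=1.01$. Their analysis does not cover $\alpha>1$.

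The general theory of iterative hard thresholding [2, 3, 11] requires a step below the reciprocal of the Lipschitz constant of the smooth part's gradient. For an orthonormal basis this permits $\alpha<1+1/\kappa$, where $\kappa$ is the scaled Lipschitz constant of the fidelity gradient. For every redundant frame the constant equals $1$, so this theory stops at $\alpha<1$. At $\alpha=1$, Zhang, Dong and Lu [17] showed that cluster points are fixed points for least squares with an injective matrix. Wu and Xu [15] proved convergence at $\alpha=1$ for a special least-squares model. We know of no earlier convergence guarantee with a redundant frame and $\alpha>1$.

We ask how far the range in [8] can be extended for a given frame, in the worst case over fidelity terms and starting points. We call the length of this extension the margin. For integer redundancy $r\ge2$ and $\kappa\ge2$, there are three different answers.

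| Tight frame | Margin | Result |
|---|---|---|
| Best possible | between $\frac1{r(\kappa+4)}$ and $\frac1{r\kappa}$ | Theorem 2 |
| Uniformly random, in high dimension, with probability at least $0.99$ | order $\frac1{r^3\kappa}$, up to a factor $(1+\frac{\ln r}{\kappa})^5$ | Theorem 3 |
| Undecimated $7\times7$ cosine framelet on an even periodic grid | $0$ | Corollary 1 |

One mechanism explains all three. The objective can increase only when coefficients enter or leave the support. For $\alpha$ near $1$, an increase requires these coefficients to be near the threshold and a signed sum of their frame vectors to be short. The margin is therefore governed by a vector balancing problem with a side constraint.

Several ideas come from earlier work. The reduction to a convex problem on the final support follows [8, 12]. The strong convexity term in our descent inequality appears in [17] for $\alpha=1$. Cycles of period two are a classical feature of parallel threshold dynamics [9]. For random frames we use the second moment method, as in random vector balancing [10, 13], together with the grouping used in sparse regression codes [14].

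Section 2 defines the margin. Section 3 develops criteria for convergence and cycling, and characterizes the frames of positive margin. Sections 4 and 5 treat optimal and random frames, and Section 6 concludes.

## 2 Sparse Regularization Model and Relaxation Margin

This section normalizes the iteration and defines the quantity that we estimate. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

Let $D\in\mathbb R^{n\times m}$ have nonzero rows $d_1,\dots,d_n$ and satisfy $D^\top D=I$. We call $D$ a *tight frame* of *redundancy* $r:=n/m$. The model of [8] minimizes
$$
F(u,v):=\psi(Bv)+\frac{\lambda}{2\gamma}\|u-Dv\|^2+\lambda\|u\|_0,\qquad (u,v)\in\mathbb R^n\times\mathbb R^m,
$$
where $\lambda,\gamma>0$ and $\psi$ is convex, differentiable and bounded below. We assume that $\frac\gamma\lambda\nabla(\psi\circ B)$ is $\kappa$-Lipschitz, with $\kappa>0$. For $\psi=\frac12\|\cdot-y\|^2$ one may take $\kappa=\gamma\|B\|^2/\lambda$. The inexact iteration is
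$$
v^k=\operatorname{prox}_{\frac\gamma\lambda\psi\circ B}(D^\top u^k)+\xi^k,\qquad
u^{k+1}\in\operatorname{prox}_{\alpha\gamma\|\cdot\|_0}\big((1-\alpha)u^k+\alpha Dv^k\big).
$$
Algorithm 1 of [8] produces sequences of this form, and summable inner tolerances make the errors $\xi^k$ summable.

We write $\alpha=1+\varepsilon$ with $0<\varepsilon<1$. Dividing $u,v,\xi$ by $\tau:=\sqrt{2\alpha\gamma}$ turns the iteration into
$$
v^k=\mathcal S(D^\top u^k)+\xi^k,\qquad u^{k+1}\in H(\alpha Dv^k-\varepsilon u^k).\tag{2.1}
$$
Here $\mathcal S:=\operatorname{prox}_g$, where $g(v):=\frac{\gamma}{\lambda\tau^2}\psi(\tau Bv)$ again has a $\kappa$-Lipschitz gradient. The map $H$ keeps entries of modulus above $1$, sets entries of modulus below $1$ to zero, and may do either at modulus $1$.

We shall use the constants
$$
\eta:=\frac1{1+\kappa},\qquad \omega:=\frac{\alpha\eta}{1-\varepsilon+\alpha\eta}=\frac{1+\varepsilon}{2+(1-\varepsilon)\kappa}.
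$$
The convex conjugate $h$ of $g+\frac12\|\cdot\|^2$ is $\eta$-strongly convex, and $\nabla h=\mathcal S$. The function
$$
f(u):=\min_v\Big\{g(v)+\tfrac12\|u-Dv\|^2\Big\}=\tfrac12\|u\|^2-h(D^\top u)\tag{2.2}
$$
is convex and bounded below. In the new variables, $\min_vF(u,v)$ is a positive multiple of
$$\Phi(u):=2\alpha f(u)+\|u\|_0.$$

**Definition 1.** A number $\alpha\in(1,2)$ is *admissible* for $(D,\kappa)$ if the support of $u^k$ is eventually constant for every such $g$ and every sequence (2.1) with $\sum_k\|\xi^k\|<\infty$. The *margin* $\mu(D,\kappa)$ is the largest $\mu\in[0,1]$ such that every $\alpha\in(1,1+\mu)$ is admissible.

Admissibility gives the conclusion of Theorem 1 of [8], under the same solvability assumption.

**Lemma 1.** *Suppose that a sequence (2.1) has summable errors and that $u^k$ has support $C$ for all large $k$. If $f$ attains its minimum on the subspace of vectors supported in $C$, then $(u^k,v^k)$ converges to a local minimizer of the model.*

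*Proof.* Let $P_C$ be the projection onto this subspace. For large $k$,
$$u^{k+1}=u^k-\alpha P_C\nabla f(u^k)+\alpha P_CD\xi^k.$$
Both $f$ and $\frac12\|\cdot\|^2-f$ are convex, so $\nabla f$ is firmly nonexpansive. Since $\alpha<2$, the map $I-\alpha P_C\nabla f$ is averaged on the subspace. Iterates of an averaged map that has a fixed point converge to a fixed point under summable errors [5]. Hence $u^k$ tends to a minimizer $u^*$ of $f$ on the subspace, and $v^k\to\mathcal S(D^\top u^*)$.

We have $|u_i^*|\ge1$ on $C$. A nearby point therefore has either support $C$ or a strictly larger $\ell_0$ term. Since the other terms are continuous, the limit is a local minimizer. ∎

Our examples have a common form. Let $\Lambda$ be symmetric with $\eta I\preceq\Lambda\prec I$. A *strict two-cycle* consists of pairs $(u,v)$ and $(u',v')$, where $u$ and $u'$ have different supports, such that
$$
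v-v'=\Lambda D^\top(u-u'),\qquad u'=H(x-\varepsilon u),\qquad u=H(x'-\varepsilon u').\tag{2.3}
$$
Here $x:=\alpha Dv$ and $x':=\alpha Dv'$, and no entry of either argument of $H$ may have modulus $1$.

**Lemma 2.** *Suppose that a strict two-cycle exists. Then there is a strongly convex quadratic $g$, with $\kappa$-Lipschitz gradient, for which every sequence (2.1) with $\|u^1-u\|$ and $\sup_k\|\xi^k\|$ small enough alternates between the two supports forever. In particular, $\alpha$ is not admissible. If $\Lambda=\eta I$, then $g$ is a denoising term $\frac\kappa2\|\cdot-b\|^2$.*

*Proof.* Take $g(w):=\frac12(w-b)^\top(\Lambda^{-1}-I)(w-b)$, so that $\mathcal S(y)=\Lambda y+(I-\Lambda)b$. Choose $b$ with $\mathcal S(D^\top u)=v$. By (2.3), $\mathcal S(D^\top u')=v'$.

Near $u$ and near $u'$, the exact iteration is affine. Its linear part is a coordinate projection times the symmetric matrix $\alpha D\Lambda D^\top-\varepsilon I$, whose eigenvalues lie in $[-\varepsilon,1)$. It thus contracts small balls of equal radius about $u$ and $u'$ into each other. Small errors preserve these inclusions. ∎

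When constructing cycles, we say that an index $j$ is *kept* if we set
$$
u_j:=\frac{x_j'-\varepsilon x_j}{1-\varepsilon^2},\qquad u_j':=\frac{x_j-\varepsilon x_j'}{1-\varepsilon^2},\qquad\text{so that}\quad u_j-u_j'=-\frac{x_j-x_j'}{1-\varepsilon}.\tag{2.4}
$$
The thresholding equations in (2.3) then hold strictly at $j$, provided that $|u_j|>1$ and $|u_j'|>1$.

## 3 Frames with a Positive Margin

We begin by stating the main result of this section. A nonzero vector with entries in $\{-1,0,1\}$ is called *ternary*. A *tied relation* of $D$ is a ternary $s$ with $D^\top s=0$ for which some $w\in\mathbb R^m$ satisfies $|\langle d_i,w\rangle|=1$ whenever $s_i\ne0$. Define
$$
\delta(D):=\min_{s\text{ ternary}}\ \min_{w\in\mathbb R^m}\ \frac1{\|s\|_0}\Big(\|D^\top s\|^2+\sum_{i:\,s_i\ne0}\big|\,|\langle d_i,w\rangle|-1\big|\Big).
$$
The minimum over $w$ is attained, because it amounts to choosing the least of finitely many $\ell_1$ distances from a sign vector to a subspace. Thus $\delta(D)=0$ exactly when $D$ has a tied relation.

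**Theorem 1.** *For every tight frame $D$ and every $\kappa>0$,*
$$\mu(D,\kappa)\ge\frac{\delta(D)}{3(\kappa+4)}.$$
*Moreover, $\mu(D,\kappa)=0$ if and only if $D$ has a tied relation. In that case a strict two-cycle with $\Lambda=\eta I$ exists for every sufficiently small $\varepsilon>0$.*

We prepare for the proof by examining one step of (2.1) with $k\ge2$. Write $u:=u^k$, $\Delta:=u^{k+1}-u^k$ and $x:=\alpha Dv^k$. The nonzero entries of $u$ have modulus at least $1$. An index *switches* if it enters or leaves the support. Set
$$
G_i:=\begin{cases}(1-\varepsilon)\Delta_i^2,& i\text{ does not switch},\\ (1-\varepsilon)x_i^2-1,& i\text{ enters},\\ \alpha u_i^2-2x_iu_i+1,& i\text{ leaves}.\end{cases}
$$

**Lemma 3.** *Let $0<\eta'<\eta$ and $E:=\sum_iG_i+\alpha\eta'\|D^\top\Delta\|^2$. If $E$ is bounded below by a positive constant over all steps in which some index switches, then $\alpha$ is admissible.*

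*Proof.* By (2.2) and the strong convexity of $h$,
$$
f(u)-f(u+\Delta)\ge\tfrac12\|u\|^2-\tfrac12\|u+\Delta\|^2+\langle v^k-\xi^k,D^\top\Delta\rangle+\tfrac\eta2\|D^\top\Delta\|^2.
$$
Whenever $u_i+\Delta_i\neq0$, it equals $x_i-\varepsilon u_i$. Hence, in each of the three cases,
$$\alpha u_i^2-\alpha(u_i+\Delta_i)^2+2x_i\Delta_i+\|u_i\|_0-\|u_i+\Delta_i\|_0=G_i.$$
Multiplying the first inequality by $2\alpha$ and applying Young's inequality to the error term gives
$$\Phi(u^k)-\Phi(u^{k+1})\ge E-\frac{\alpha}{\eta-\eta'}\|\xi^k\|^2.$$
Steps without a switch have $E\ge0$. Since $\Phi$ is bounded below, summing over $k$ shows that only finitely many steps contain a switch. ∎

**Lemma 4.** *Let $\varepsilon\le1/8$, let $i$ switch, and let $s_i:=\operatorname{sign}\Delta_i$. Then*

(a) $G_i\ge(1-\varepsilon)\Delta_i^2-2|\Delta_i|+1\ge-\varepsilon/(1-\varepsilon)$;

(b) $G_i\ge\frac12(\Delta_i-s_i)^2+\big||x_i|-1\big|-3\varepsilon$;

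(c) $G_i\ge\varepsilon+2\varepsilon^2$ *if* $|x_i|\notin[1-\varepsilon^2,\,1+7\varepsilon/4]$.

*Proof.* The second inequality in (a) follows by minimizing over $|\Delta_i|$. Write $|\Delta_i|=1+t$ with $t\ge0$.

Suppose that $i$ enters. Then $|x_i|=1+t$ and $G_i=(1-\varepsilon)(t^2+2t)-\varepsilon$, which gives (a) and (b). If $t>7\varepsilon/4$, then $G_i\ge\frac52\varepsilon-\frac72\varepsilon^2\ge\varepsilon+2\varepsilon^2$.

Suppose that $i$ leaves. By symmetry we may assume $u_i=1+t$. With $z:=x_i-\varepsilon u_i\in[-1,1]$ we have
$$G_i=t^2-\varepsilon u_i^2+2u_i(1-z),$$
which gives (a). Part (b) follows from $\big||x_i|-1\big|\le1-z+\varepsilon u_i$ and $u_i^2+u_i\le3+4t^2$.

If $|x_i|<1-\varepsilon^2$, then $\alpha u_i^2-2x_iu_i+1$ increases in $u_i\ge1$, so $G_i\ge2+\varepsilon-2|x_i|\ge\varepsilon+2\varepsilon^2$. If $|x_i|>1+7\varepsilon/4$, then $|z|\le1$ forces $u_i>7/4$. Part (a) then gives $G_i\ge(9-49\varepsilon)/16\ge\varepsilon+2\varepsilon^2$. ∎

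**Proof of Theorem 1.** Testing with a coordinate vector shows that $\delta(D)\le1$. Let $\varepsilon<\delta(D)/(3(\kappa+4))$, so that $\varepsilon<1/8$. Take $\eta':=1/(\kappa+2)$ and consider a step with a switch. Let $s_i:=\operatorname{sign}\Delta_i$ at switching indices and $s_i:=0$ elsewhere. The Cauchy–Schwarz inequality gives
$$
\|D^\top s\|^2\le\big(\|\Delta-s\|+\|D^\top\Delta\|\big)^2\le(\kappa+4)\Big(\tfrac12\|\Delta-s\|^2+\eta'\|D^\top\Delta\|^2\Big).
$$
Indices that do not switch have $G_i\ge\frac12\Delta_i^2$. By Lemma 4(b),
$$
E\ge\frac{\|D^\top s\|^2}{\kappa+4}+\sum_{i:\,s_i\ne0}\big||x_i|-1\big|-3\varepsilon\|s\|_0\ge\Big(\frac{\delta(D)}{\kappa+4}-3\varepsilon\Big)\|s\|_0.
$$
Lemma 3 now proves the lower bound.

Conversely, let $s$ be a tied relation with associated vector $w$. Choose $t\in(\alpha,1/(1-\varepsilon))$ and $v=v':=tw/\alpha$, so that $x=x'=tDw$. Define $u$ and $u'$ as follows.

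- If $s_i\ne0$, let $(u_i,u_i')$ be whichever of $(x_i,0)$ and $(0,x_i)$ satisfies $u_i-u_i'=ts_i$. The arguments of $H$ have moduli $t>1$ and $(1-\varepsilon)t<1$.
- If $s_j=0$ and $|\langle d_j,w\rangle|\ge1$, keep $j$. Then $|u_j|=|u_j'|\ge t/\alpha>1$.
- If $|\langle d_j,w\rangle|<1$, set $u_j=u_j':=0$. Then $|x_j|<1$ for small $\varepsilon$.

Since $D^\top(u-u')=tD^\top s=0$, this is a strict two-cycle for any $\Lambda$. Lemma 2 gives $\mu(D,\kappa)=0$. ∎

**Corollary 1.** *Let $D$ be a tight frame for images on a periodic grid with even side lengths. Suppose that one block of its rows is convolution with a filter that annihilates constant images but not the checkerboard $(-1)^{t_1+t_2}$. Then $\mu(D,\kappa)=0$ for every $\kappa>0$. This applies to the undecimated $7\times7$ discrete cosine framelet.*

*Proof.* The indicator $s$ of the block satisfies $D^\top s=0$. The checkerboard is an eigenvector of the convolution with nonzero eigenvalue, so a multiple of it serves as $w$. For the cosine framelet, take the tensor square of the filter $\cos((2t+1)\pi/7)$, $0\le t\le6$. Its sum is $0$, and its alternating sum is $1/\cos(\pi/7)$. ∎

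The next two sections need cycles from signed sums that are short but nonzero.

**Lemma 5.** *Let $\varepsilon<1/2$, and let $s$ be ternary with support $J$. Assume the following.*

(i) *The rows $d_i$, $i\in J$, are linearly independent. Every other row in their span has the form $cd_i$ with $i\in J$ and $|c|\ge1+\varepsilon/(1-2\varepsilon)$.*

(ii) *There is a symmetric $M$ with $\omega I\preceq M\prec\frac\alpha2I$ such that $w:=MD^\top s$ satisfies $s_i\langle d_i,w\rangle<\varepsilon$ for all $i\in J$.*

*Then a strict two-cycle exists. If $M=\omega I$, it has $\Lambda=\eta I$.*

*Proof.* Set $\Lambda:=\frac{1-\varepsilon}\alpha M(I-M)^{-1}$. The bounds on $M$ give $\eta I\preceq\Lambda\prec I$. For $t<1$ close to $1$, put
$$\Delta:=\frac{t(s-Dw)}{1-\varepsilon}.$$
Then $s_i\Delta_i>1$ on $J$, and $\alpha\Lambda D^\top\Delta=tw$.

Choose $v'$ with $x_i'=\Delta_i$ on $J$, and set $v:=v'+tw/\alpha$. For $i\in J$, let $(u_i,u_i'):=(\Delta_i,0)$. The arguments of $H$ at $i$ are $\Delta_i$ and $x_i-\varepsilon\Delta_i=ts_i$, as required. Keep all other indices. By (2.4), $u-u'=\Delta$, so the first equation in (2.3) holds.

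It remains to check the kept values. If $d_j=cd_i$ with $i\in J$, then
$$
u_j'=\frac{cts_i}{1-\varepsilon^2},\qquad |u_j|=|c|\Big(s_i\Delta_i-\frac{\varepsilon t}{1-\varepsilon^2}\Big)>|c|\,\frac{1-\varepsilon-\varepsilon^2}{1-\varepsilon^2}\ge1.
$$
Thus both moduli exceed $1$ for $t$ near $1$. For the remaining rows, choose a vector orthogonal to all $d_i$, $i\in J$, but to no row outside their span. Adding a large multiple of it to both $v$ and $v'$ makes the remaining kept values large and changes nothing else. ∎

## 4 Optimal Frames

In this section we bound the margin of every frame of a given redundancy, and construct a frame that nearly attains the bound.

**Theorem 2.** *Let $\kappa>0$.*

(a) *If $r>1$ and $r(\kappa+2)\ge7$, then every tight frame of redundancy $r$ satisfies*
$$\mu(D,\kappa)\le\frac1{r(\kappa+2)-4}.$$
*The bound is witnessed by a strict two-cycle on a denoising problem.*

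(b) *For every $m\ge1$ and every integer $r\ge2$, there is an $rm\times m$ tight frame with*
$$\mu(D,\kappa)\ge\frac1{r(\kappa+4)}.$$

(c) *If no two rows of a tight frame $D$ are parallel and $1+1/(r\kappa)<\alpha<2$, then there is a denoising problem on which no sequence (2.1) with $\xi^k\to0$ converges, whatever its starting point.*

For $r,\kappa\ge2$, the bound in (a) is at most $1/(r\kappa)$. Hence the optimal margin is $(1+O(1/\kappa))/(r\kappa)$, uniformly in $m$ and in the integer $r\ge2$.

The proof of (a) makes the coefficient of a shortest row alternate. A parallel row of nearly the same length can interfere with this construction. The next lemma shows that such a pair produces a cycle of its own. Let $c(D)$ be the least ratio $\|d_j\|/\|d_i\|\ge1$ over parallel rows with $i\ne j$, and let $c(D):=\infty$ if there are no parallel rows.

**Lemma 6.** *If $1<c(D)\le4/3$, then a strict two-cycle with $\Lambda=\eta I$ exists for $\alpha=c(D)$.*

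*Proof.* Write $c:=c(D)=1+\varepsilon$. Since $H$ is odd, we may change the signs of rows. We may thus assume that $d_1=\ell p$ and $d_2=c\ell p$, with $\|p\|=1$ and $\ell>0$, and that every row parallel to $p$ is a positive multiple of it. Every other such row has length at most $\ell/c$ or at least $c^2\ell$.

Let $q\perp p$ have a large inner product, in modulus, with every row not parallel to $p$. For $A,A'>0$, put
$$\alpha v:=Ap/\ell+q,\qquad \alpha v':=A'p/\ell+q.$$
Set $(u_1,u_1'):=(0,A)$ and $(u_2,u_2'):=(cA',0)$. Set both values to zero on the shorter parallel rows, and keep all remaining indices.

The sum of $d_jd_j^\top$ over the kept indices is $I$ minus a multiple of $pp^\top$. It therefore has $p$ as an eigenvector, with some eigenvalue $\sigma\ge0$. By (2.4), the first equation in (2.3) becomes
$$
A-A'=\nu(c^2A'-A),\qquad \nu:=\ell^2\Big(\frac1{\alpha\eta}+\frac\sigma{1-\varepsilon}\Big)^{-1}\le c\ell^2.
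$$
This holds when $A/A'=t:=(1+c^2\nu)/(1+\nu)$. Since $c\nu\le c^2\ell^2<1$, we have $1<t<c$.

First take $A=1$ and $A'=1/t$. Then
$$|A'-\varepsilon A|<1,\qquad cA'>1,\qquad 0<cA-\varepsilon cA'<c-\varepsilon=1.$$
The arguments of $H$ on the shorter parallel rows lie in $(0,1/c]$. The kept values on nonparallel rows are large.

If a parallel row longer than $d_2$ exists, then $\ell^2(1+c^2+c^4)\le1$, and so
$$t-1=\frac{(c^2-1)\nu}{1+\nu}\le\frac{\varepsilon\,c(c+1)}{1+c+c^2+c^4}\le\frac\varepsilon2.$$
Because $\varepsilon\le1/3$, both kept values of such a row are at least
$$\frac{c^2(A'-\varepsilon)}{1-\varepsilon^2}>\frac{(1+\varepsilon)(1-3\varepsilon/2)}{1-\varepsilon}\ge1.$$

Thus every required inequality holds strictly, except $A>1$. Multiplying $A$ and $A'$ by a number slightly larger than $1$ completes the construction. ∎

**Proof of Theorem 2.** (a) Let $K:=r(\kappa+2)\ge7$. If $c(D)=1$, two rows agree up to sign and give a tied relation, so Theorem 1 applies. If $1<c(D)\le1+1/(K-4)$, Lemma 6 applies.

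Otherwise take $\varepsilon:=1/(K-2)$, so that $c(D)>1+\varepsilon/(1-2\varepsilon)$. Since $\sum_i\|d_i\|^2=m$, a shortest row satisfies $\|d_i\|^2\le1/r$. Also $\varepsilon r\kappa<1$, because $r>1$. Therefore
$$\omega\|d_i\|^2\le\frac{1+\varepsilon}{K-\varepsilon r\kappa}<\frac{1+\varepsilon}{K-1}=\varepsilon.$$
Lemma 5 applies with $J=\{i\}$ and $M=\omega I$. In every case, Lemma 2 gives the claim.

(b) Put $\varepsilon_0:=1/(r(\kappa+4))<1/8$ and $\beta:=1+2\varepsilon_0$. Let $\ell\in\mathbb R^r$ be the unit vector proportional to $(1,\beta,\dots,\beta^{r-1})$, and set $D:=I_m\otimes\ell$. With $y:=4/(\kappa+4)$, the inequality $e^y-1\le2y/(2-y)$ gives
$$
\frac1{\ell_1^2}=\frac{\beta^{2r}-1}{\beta^2-1}\le\frac{e^y-1}{4\varepsilon_0}\le\frac1{\varepsilon_0(\kappa+2)}.\tag{4.1}
$$

Let $0<\varepsilon<\varepsilon_0$. Since $\omega>1/(\kappa+2)$, we can choose $\eta'<\eta$ so that
$$\omega':=\frac{\alpha\eta'}{1-\varepsilon+\alpha\eta'}\ge\frac1{\kappa+2}.$$
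The quantity $E$ of Lemma 3 is a sum of contributions from the $m$ blocks of $D$, even if $g$ is not separable. Blocks without a switch contribute a nonnegative amount.

Suppose that a block has at least two switches. Its inputs $x_i$ are proportional to $\ell_i$, and $(1+7\varepsilon/4)/(1-\varepsilon^2)<\beta$. Hence at most one of the $|x_i|$ lies in the interval of Lemma 4(c). By parts (a) and (c) of that lemma, the block contributes at least $\varepsilon+2\varepsilon^2-\varepsilon/(1-\varepsilon)>0$.

Suppose that a block has exactly one switch, at position $i$. By Lemma 4(a), the Sherman–Morrison formula and (4.1), it contributes at least
$$
\min_{z\in\mathbb R^r}\Big\{(1-\varepsilon)\|z\|^2+\alpha\eta'\langle\ell,z\rangle^2-2z_i+1\Big\}=\frac{\omega'\ell_i^2-\varepsilon}{1-\varepsilon}\ge\varepsilon_0-\varepsilon>0.
$$
Lemma 3 shows that $\alpha$ is admissible.

(c) Let $d_i$ be a shortest row, and put $\theta:=\|d_i\|^2\le1/r$. No other row is parallel to $d_i$, so we can choose $b$ with
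$$\frac{1+\theta/\kappa}{\alpha}<\langle d_i,b\rangle<1,\qquad|\langle d_j,b\rangle|>1+\frac{\sqrt n}\kappa\quad(j\ne i).$$
Take $g:=\frac\kappa2\|\cdot-b\|^2$, and suppose that $(u^k,v^k)\to(u,v)$. The graph of $H$ is closed. Hence, for each $j$, either $u_j=\langle d_j,v\rangle$ has modulus at least $1$, or $u_j=0$ and $\alpha|\langle d_j,v\rangle|\le1$. The equation $v=\mathcal S(D^\top u)$ then reads
$$\kappa(b-v)=\sum_{j:\,u_j=0}\langle d_j,v\rangle d_j.$$
It follows that $\|v-b\|\le\sqrt n/\kappa$, which forces $u_j\ne0$ for all $j\ne i$.

If $u_i\ne0$, then $v=b$ and $|u_i|<1$. If $u_i=0$, then $\langle d_i,v\rangle=\langle d_i,b\rangle/(1+\theta/\kappa)>1/\alpha$. Both are impossible. ∎

For example, an undecimated $7\times7$ cosine framelet has $r=49$. Part (a) shows that no tight frame of this redundancy has margin above $1/94$, for any $\kappa$.

## 5 Random Frames

We now show that typical frames lose two further powers of the redundancy. Let $X\in\mathbb R^{n\times m}$ have independent standard Gaussian entries and rows $X_i$. Then $D:=X(X^\top X)^{-1/2}$ is uniformly distributed among tight frames.

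**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $r\ge2$ be an integer, let $\kappa\ge2$, and let $n=rm$. If $m$ is sufficiently large in terms of $r$ and $\kappa$, then with probability at least $0.99$,*
$$\frac{c_0}{r^3\kappa}\le\mu(D,\kappa)\le\frac{C_0}{r^3\kappa}\Big(1+\frac{\ln r}\kappa\Big)^5.$$
*In particular, the two bounds have the same order when $\kappa\ge\ln r$.*

All limits below are taken as $m\to\infty$ with $r$ and $\kappa$ fixed. We use five known facts.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $X$ lie within $\sqrt m+t$ of $\sqrt n$ [7].
- **(G2)** A standard Gaussian $z\in\mathbb R^m$ satisfies $(\rho/3)^m\le\mathbb P(\|z\|^2\le\rho^2m)\le(\sqrt e\,\rho)^m$ for $0<\rho\le1$. The lower bound comes from the cube $[-\rho,\rho]^m$, and the upper bound is Chernoff's.
- **(G3)** If $Z$ is an $N\times m$ standard Gaussian matrix, $N\ge m\ge2$ and $k:=N-m+1$, then $\mathbb P(\sigma_{\min}(Z)\le y)\le(y\sqrt N)^k/k!$ [4, proof of Lemma 4.1].
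- **(G4)** If $y$ is uniform on the unit sphere of $\mathbb R^m$ and $P$ is an orthogonal projection of rank $k<m$, then $\mathbb P(\|Py\|^2\le k/(2m))\le e^{-k/11}$ [6, Lemma 2.2].
- **(G5)** Translating a symmetric convex set does not increase its centered Gaussian measure [1].

**Lemma 7.** *There is an absolute constant $a>0$ such that $\delta(D)>a/r^3$ with probability tending to $1$.*

*Proof.* Define $a$ by $96e^{5/2}\sqrt a=1/2$. Put $\delta:=a/r^3$ and $\rho:=3\sqrt a/r$. By (G1), it suffices to consider the event $\|X\|\le3\sqrt n$. Suppose also that $\delta(D)\le\delta$. Then there are a ternary $s$ with support $J$ of size $N$, signs $\sigma\in\{\pm1\}^J$, and $w\in\mathbb R^m$ such that
$$
\|X^\top s\|^2\le\rho^2mN,\qquad\|X_Jw-\sigma\|_1\le\delta N,\tag{5.1}
$$
where $X_J$ consists of the rows indexed by $J$.

There are at most $(2er)^{m+2}$ ternary vectors with $N\le m+2$. By (G2), the probability that one of them satisfies the first inequality is at most $(2er)^2(6e^{3/2}\sqrt a)^m$, which tends to $0$.

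Now let $N\ge m+3$. Round the entries of $X_Jw-\sigma$ toward zero to multiples of $\delta$. This gives $y\in\sigma+\delta\mathbb Z^N$ with
$$\|y-\sigma\|_1\le\delta N,\qquad\|X_Jw-y\|\le\delta\sqrt N.$$
The $\ell_1$ ball of radius $N$ contains at most $2^N\binom{2N}N\le8^N$ integer points. Counting the choices of $\sigma$ as well, there are at most $16^N$ possible vectors $y$.

Fix $s$ and $y$. Let $P$ have $N-2$ orthonormal rows, all orthogonal to $y$ and to the restriction of $s$ to $J$. Then $Z:=PX_J$ is standard Gaussian and independent of $X^\top s$.

By (5.1), $\|X_Jw\|\ge\sqrt N/2$, and so $\|w\|\ge1/(6\sqrt r)$. Since $\|Zw\|\le\delta\sqrt N$, we obtain
$$\sigma_{\min}(Z)\le6\delta\sqrt{rN}\le\rho\sqrt N.$$
By (G2) and (G3), this inequality and the first one in (5.1) hold together with probability at most
$$(\sqrt e\,\rho)^m\,e^N\rho^{N-m-1}\le e^{3N/2}\rho^{N-1}.$$
There are at most $(32er)^N$ pairs $(s,y)$, and $32e^{5/2}r\rho=1/2$. The total probability is therefore at most $\rho^{-1}\sum_{N>m}2^{-N}$, which tends to $0$. ∎

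For the upper bound, Lemma 5 needs an inequality at every switching index, so we must control the direction of a signed sum as well as its length. For ternary $s$ with $N$ nonzero entries, define
$$z_s:=X^\top s/\sqrt N,\qquad V_s:=\operatorname{span}\{s_iX_i-s_jX_j:\ s_is_j\ne0\}.$$
The sum of independent standard Gaussian vectors is independent of their pairwise differences. Thus $z_s$ is standard Gaussian and independent of $V_s$. We choose
$$
\zeta:=\frac1{\ln r},\quad N:=\lfloor(1-\zeta)m\rfloor,\quad L^2:=1+\frac{2000}{\zeta\kappa},\quad Q:=\lceil20L^4\rceil,\quad R:=\Big\lfloor\frac rQ\Big\rfloor,\quad\rho:=\frac{50}R.
$$
Since $\kappa\ge2$, we have $L^2\le1+1000\ln r$. Hence there is an absolute constant $r_0$ such that, for $r\ge r_0$ and large $m$,
$$
\frac m2\le N<m,\qquad R\ge\max\Big\{50,\frac r{2Q}\Big\},\qquad L^2\rho^2\le\frac\zeta6,\qquad2\sqrt{\ln R}<R^{1/4}.\tag{5.2}
$$

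**Lemma 8.** *Let $r\ge r_0$ and $\kappa\ge2$. For large $m$, with probability at least $1-e^{-5}$, some ternary $s$ with $N$ nonzero entries satisfies*
$$
\|z_s\|^2\le L^2\rho^2m,\qquad\|P_{V_s^\perp}z_s\|^2\ge\frac{1000}{1000+\kappa}\|z_s\|^2.\tag{5.3}
$$

*Proof.* Form $Q$ disjoint pools of rows, each consisting of $N$ groups of $R$ rows. Fix one pool. A *candidate* $s$ selects one row and one sign from each group, so there are $(2R)^N$ candidates. For a subspace $V$, define the ellipsoid
$$\mathcal K(V):=\big\{z:\ \|P_Vz\|^2+L^{-2}\|P_{V^\perp}z\|^2\le\rho^2m\big\}.$$
Let $\mathcal A_s$ be the event $z_s\in\mathcal K(V_s)$. It implies the first inequality in (5.3). Almost surely $\dim V_s=N-1$, so the Gaussian measure $p_0$ of $\mathcal K(V_s)$ is a constant, equal to $\mathbb P(\mathcal A_s)$. By (G2), $p_0\ge(\rho/3)^m$. Let $Y$ count the candidates that satisfy both $\mathcal A_s$ and (5.3).

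*First moment.* Condition on $V_s$ and $\mathcal A_s$, and put $y:=P_{V_s}z_s+L^{-1}P_{V_s^\perp}z_s$. The density of $y$ is at most $e^{L^2\rho^2m/2}$ times the uniform density on the ball of radius $\rho\sqrt m$. Since $\dim V_s^\perp\ge\zeta m$, (G4) and (5.2) show that $\|P_{V_s^\perp}y\|^2<\frac\zeta2\|y\|^2$ has conditional probability at most $e^{\zeta m/12-\zeta m/11}\to0$. Outside this event,
$$\|P_{V_s^\perp}z_s\|^2\ge\frac{L^2\zeta}2\|P_{V_s}z_s\|^2\ge\frac{1000}\kappa\|P_{V_s}z_s\|^2,$$
which gives the second inequality in (5.3). Hence $\mathbb EY=(1-o(1))(2R)^Np_0$.

*Pairs of candidates.* Fix candidates $s,s'$ and put $t:=\langle s,s'\rangle/N$. Split their rows into four classes: common with equal signs, common with opposite signs, used only by $s$, and used only by $s'$. Sign the rows by $s$ in the first three classes and by $s'$ in the last.

Let $U$ be spanned by the differences of signed rows within each of the three classes used by $s$. Define $U'$ likewise for $s'$. Then $U\subseteq V_s$ and $U'\subseteq V_{s'}$, each with codimension at most $2$. The pair $(z_s,z_{s'})$ depends only on the four class sums, so it is independent of $(U,U')$.

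The set $\mathcal K(U)$ contains $\mathcal K(V_s)$ and is obtained from it by stretching at most two directions by $L$. Its Gaussian measure is therefore at most $L^2p_0$. The same holds for $\mathcal K(U')$.

If $|t|<1$, write $z_{s'}=tz_s+\sqrt{1-t^2}\,z''$, where $z''$ is standard Gaussian and independent of $(z_s,U,U')$. By (G5) and a comparison of densities,
$$
\mathbb P\big(z_{s'}\in\mathcal K(U')\mid z_s,U,U'\big)\le\mathbb P\big(\sqrt{1-t^2}\,z''\in\mathcal K(U')\mid U'\big)\le(1-t^2)^{-m/2}L^2p_0.
$$
Consequently
$$
\frac{\mathbb P(\mathcal A_s\cap\mathcal A_{s'})}{p_0^2}\le\min\Big\{\frac1{p_0},\ L^4(1-t^2)^{-m/2}\Big\}.\tag{5.4}
$$

*Second moment.* We average (5.4) over independent uniform candidates. Then $Nt$ is a sum of $N$ independent variables, each equal to $1$ or $-1$ with probability $1/(2R)$ apiece, and to $0$ otherwise. Their moment generating function satisfies $1+(\cosh y-1)/R\le e^{y^2/6}$. Also $\mathbb P(|t|>t_0)\le2^NR^{-t_0N}$. Using (5.2), we treat three ranges.

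- For $|t|\le1/2$, we have $(1-t^2)^{-m/2}\le e^{4Nt^2/3}$. With a standard normal $W$ independent of $t$,
$$\mathbb Ee^{4Nt^2/3}=\mathbb Ee^{\sqrt{8N/3}\,tW}\le\mathbb Ee^{4W^2/9}=3.$$
This range contributes at most $3L^4$.
- The range $1/2<|t|\le1-1/\ln R$ contributes at most $L^4(2R^{-1/4}\sqrt{\ln R})^m\to0$.
- For $|t|>1-1/\ln R$, we use the bound $1/p_0$. Since $R^\zeta\le e$, we have $R^{-N}\le R(e/R)^m$. This range contributes at most $(2e)^mR^{-N}(3/\rho)^m\le R(6e^2/50)^m\to0$.

Thus $\mathbb EY^2\le(3L^4+o(1))(2R)^{2N}p_0^2$. For large $m$,
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac1{4L^4}.$$
The pools are independent, so all of them fail with probability at most $e^{-Q/(4L^4)}\le e^{-5}$. ∎

**Proof of Theorem 3.** Lemma 7 and Theorem 1 give the lower bound with $c_0=a/9$, with probability tending to $1$. For $r<r_0$, the upper bound follows from Theorem 2(a), provided that $C_0\ge r_0^2$.

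Let $r\ge r_0$. After enlarging $r_0$ if necessary, (G1) shows that, with probability tending to $1$,
$$\sigma_{\min}(X)^2\ge n/2,\qquad\|X\|^2\le1.02\,\sigma_{\min}(X)^2.$$
Almost surely any $m$ rows are linearly independent. We work on these events and take $s$ from Lemma 8, with support $J$. Since $N<m$, hypothesis (i) of Lemma 5 holds.

To verify (ii), put
$$y:=D^\top s,\qquad\tilde w:=\frac{\sqrt N\,P_{V_s^\perp}z_s}{\|P_{V_s^\perp}z_s\|^2},\qquad w_0:=(X^\top X)^{1/2}\tilde w.$$
The numbers $s_i\langle d_i,w_0\rangle=s_i\langle X_i,\tilde w\rangle$, $i\in J$, are equal, because $\tilde w\perp V_s$. Their sum is $\langle w_0,y\rangle=N$, so each equals $1$.

Let $\theta_1:=\min\{0.3,2/\kappa\}$ and $\theta_2:=1/2$. By (5.3) and the singular value bounds,
$$
\frac{N^2}{\|w_0\|^2\|y\|^2}\ge\frac{1000}{1.02(1000+\kappa)}\ge\min\Big\{\frac{15}{16},\frac{16}\kappa\Big\}\ge\frac{4\theta_1\theta_2}{(\theta_1+\theta_2)^2}.\tag{5.5}
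$$
The middle inequality is checked separately for $\kappa\le20$ and $\kappa\ge20$. Define
$$w:=\frac{2\theta_1\theta_2}{\theta_1+\theta_2}\,\frac{\|y\|^2}N\,w_0.$$
By (5.5), $\|w\|^2\le\theta_1\theta_2\|y\|^2$. Hence $\langle w-\theta_1y,\,w-\theta_2y\rangle\le0$, which is equivalent to
$$\Big\|w-\frac{\theta_1+\theta_2}2\,y\Big\|\le\frac{\theta_2-\theta_1}2\|y\|.$$
Adding a suitable multiple of a symmetric orthogonal matrix to $\frac{\theta_1+\theta_2}2I$ therefore gives a symmetric $M$ with $My=w$ and spectrum in $[\theta_1,\theta_2]$.

For $\varepsilon\le1/10$ we have $\omega\le1.1/(2+0.9\kappa)\le\theta_1$ and $\theta_2<\alpha/2$. Moreover, for $i\in J$,
$$s_i\langle d_i,w\rangle\le\frac4\kappa\cdot\frac{\|y\|^2}N\le\frac{8L^2\rho^2}{r\kappa}=:\varepsilon_1,$$
and $\varepsilon_1<1/10$ by (5.2). By Lemmas 5 and 2, $1+\varepsilon$ is not admissible for any $\varepsilon\in(\varepsilon_1,1/10]$. Thus $\mu(D,\kappa)\le\varepsilon_1$.

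Finally, $\rho\le100Q/r\le2100L^4/r$. So $\varepsilon_1$ is at most an absolute constant times $L^{10}/(r^3\kappa)$, which is the stated bound. The total failure probability is at most $e^{-5}+o(1)$, and this is below $0.01$ for large $m$. ∎

## 6 Conclusion

For fidelity terms with Lipschitz gradient, the convergence guarantee of Fang, Xu and Yan holds on an interval $(1,1+\mu)$ with $\mu>0$ exactly when the frame has no tied relation. For integer $r\ge2$ and $\kappa\ge2$, the longest such interval has length between $1/(r(\kappa+4))$ and $1/(r\kappa)$. Random frames in high dimension allow only about $1/(r^3\kappa)$, and the cosine framelet on an even periodic grid allows no such interval.

These are worst-case statements, so a particular data set may still tolerate a larger $\alpha$. We have not determined the exact optimal margin for bounded $\kappa$, or whether the logarithmic factor in Theorem 3 is needed.
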